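# On the Number of Particles in Nonconvex SVGD

Claude

*Autonomous unpublished manuscript*

## 1 Setup

$$F=\frac1n\sum_{i=1}^n f_i,\qquad \pi\propto e^{-F}\ \text{ on }\mathbb R^d,\qquad k_\ell(r)=e^{-|r|^2/(2\ell^2)},\qquad \mu_t=\frac1N\sum_{j=1}^N\delta_{x_j^t}$$

$$m_\mu(x)=\int k_\ell(x-y)\,\mu(dy),\qquad h^f_\mu(x)=\int k_\ell(x-y)\Big(\nabla f(y)-\frac{x-y}{\ell^2}\Big)\mu(dy)$$

Write $h_\mu=h_\mu^F$, $h_t=h_{\mu_t}$ and $m_t=m_{\mu_t}$. SVGD (Liu and Wang, NeurIPS 2016) moves every particle along $-h_t$. Let $H$ be the reproducing kernel Hilbert space of vector fields of the Gaussian kernel $k_\ell$. For $g\in H$,

$$\langle h_\mu,g\rangle_H=\int(\nabla F\cdot g-\operatorname{div}g)\,d\mu,\qquad |g(x)|\le\|g\|_H. \tag{1}$$

The standard nonconvex guarantees for SVGD bound the Stein Fisher information $\|h_t\|_H^2$. For infinitely many particles, see Korba et al. (NeurIPS 2020), Salim, Sun and Richtárik (ICML 2022), and Sun's note *On Nonconvex SVGD* (2021), which adds variance reduction. For finitely many, see Shi and Mackey (NeurIPS 2023) and the $O(1/N)$ bounds of Banerjee, Balasubramanian and Ghosal (ICLR 2025) and Liu, Ghosh, Lu and Nowicki (arXiv:2612.41400).

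These bounds do not say how many particles it takes to leave a local minimum. That the particles stay in the nearest mode has been observed by Chang et al. (arXiv:2007.03074) and D'Angelo and Fortuin (arXiv:2101.09815). Zhang et al. (arXiv:1809.01293) prove a collapse result under a concavity condition on the kernel. We know of no earlier lower bound on $N$ in terms of the barrier. We prove the following for the Gaussian kernel and polynomially small steps.

- **Trapping (Theorem 1).** Let the particles start at the bottom of an $L$-smooth well whose walls are steep over a height $\Delta$. If $\log N$ is below about $\Delta/(2+14L\ell^2)$, then **no particle ever leaves**, in any dimension. For narrow kernels the threshold improves to about $\Delta$. Minibatch and PAGE updates stay trapped for a number of iterations exponential in the inverse step size.
- **Sharp threshold (Theorem 3).** Let $F=\beta V$ with $\beta\to\infty$, and let the bandwidth be polynomially small with $\ell=o(1/\beta)$. In dimension one, emptying a spurious well of depth $B$ with a single critical point takes exactly $e^{(B+o(1))\beta}$ particles. In higher dimension the exponent for full-gradient SVGD lies between $B$ and $2B$.
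- **Wide kernels (Theorem 4).** The dependence on $\ell$ is necessary. For one such well, a wide kernel and a special initialization, $O(\beta)$ particles all leave in polynomially many iterations.

For comparison, a single Langevin particle leaves the well if one waits long enough. With too few SVGD particles, waiting does not help.

## 2 Minibatch and PAGE

All methods considered have the form

$$x_j^{t+1}=x_j^t-\gamma\, g_t(x_j^t).$$

Let $I_t$ be independent uniform subsets of $\{1,\dots,n\}$ of a fixed size, and let $f_I$ be the average of the $f_i$ over $I$. The *full gradient* method takes $g_t=h_t$. The *minibatch* method takes $g_t=h_{\mu_t}^{f_{I_t}}$.

*PAGE* (Li, Bao, Zhang and Richtárik, ICML 2021), in the form used in Sun's note, takes $g_0=h_0$ and

$$g_t=\begin{cases}h_t&\text{with probability }p,\\[2pt] g_{t-1}+h_{\mu_t}^{f_{I_t}}-h_{\mu_{t-1}}^{f_{I_t}}&\text{with probability }1-p.\end{cases}$$

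We call time $0$, and each use of the first branch, a *refresh*.

## 3 Main Proof

Fix levels $a<b$ and a bounded union $U$ of connected components of $\{F<b\}$. Let $K$ be a compact convex set containing $\overline U$ in its interior. Assume that on $K$ every $\nabla f_i$ is $L$-Lipschitz and bounded by $M$.

Fix $\delta\in(0,\frac12]$ and choose $\theta$ by either rule:

$$\text{(A)}\quad\theta=\frac{1-\delta}{1+7L\ell^2},\ \text{ for any }\ell;\qquad\qquad\text{(B)}\quad\theta=2(1-\delta),\ \text{ if }\ \ell^2(M^2+L)\le c_0\delta^2d^{-3}.$$

Put

$$\Lambda=C_0\,dL\,(1+L\ell^2/\delta),$$

where $c_0,C_0$ are the absolute constants of Theorem 2. Let $P\ge2$ be an upper bound for

$$d,\quad L,\quad 1/L,\quad M,\quad \ell,\quad 1/\ell,\quad 1/\delta,\quad \operatorname{diam}K,\quad 1/\operatorname{dist}(U,\partial K).$$

Note that $P$ does not depend on $N$.

**Theorem 1** *Suppose that $|\nabla F|^2\ge4\Lambda/\delta$ on $U\cap\{F>a\}$, that all particles start in $U\cap\{F\le a\}$, and that*

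$$5N<e^{\theta(b-a-1)/2}.$$

*Let $C$ be a sufficiently large absolute constant, let $\gamma\le P^{-C}$, and put $q=1/(\gamma P^C)$.*

*(a) With full gradients, at every iteration each particle lies in the component of $U$ where it started, and*

$$F(x_j^t)\le a+\frac2\theta\log(5N).$$

*(b) For minibatch and PAGE updates, the same holds for all $t\le T$ with probability at least $1-(T+1)e^{-pq}$. For minibatch updates, read $p=1$.*

*For full gradient and minibatch updates, step $t$ may use any bandwidth in $[1/P,\ell]$ chosen from the past.*

If $U$ has several components, the mode weights therefore remain those of the initialization.

**Proof 1** Exponents written $O(1)$ are absolute and independent of $C$. Put

$$w=e^{\theta(F-a)},\qquad W_t=\int w\,d\mu_t,\qquad Z_t=\int w\,m_t\,d\mu_t.$$

Each particle interacts with itself, so $1/N\le m_t(x_j^t)\le1$. Hence $W_t/N\le Z_t\le W_t$.

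Call $t$ *good* if every particle is in its initial component and $W_t\le25N$. At a good time $w(x_j^t)\le25N^2$. This is the claimed bound on $F$, and it implies $F(x_j^t)<b-1$. Time $0$ is good, because $W_0\le1$.

*One step.* Let $t$ be good. Theorem 2 below gives

$$-\int\nabla w\cdot h_t\,d\mu_t\le\theta\int w\,m_t\Big(\Lambda-\frac\delta2|\nabla F|^2\Big)d\mu_t\le\theta\Lambda(2-Z_t). \tag{2}$$

For the second inequality, the bracket is at most $-\Lambda$ where $F>a$. Where $F\le a$, it is at most $\Lambda$ and $wm_t\le1$.

Suppose that at the particles $g_t=h_t+e_t+\xi_t$, where $e_t$ is known at time $t$ and

$$|e_t|\le\eta\,m_t,\qquad \eta\le1,\qquad |\xi_t|\le2Mm_t,\qquad \mathbf E_t\xi_t=0. \tag{3}$$

Since $|h_t|\le(M+\ell^{-2}\operatorname{diam}K)\,m_t$, we have $|g_t|\le P^{O(1)}m_t$. Each particle therefore moves along a segment in $K$ on which $F$ changes by at most $1$, so it stays in its component.

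On that segment, $\nabla w$ and its Lipschitz constant are bounded by $P^{O(1)}w(x_j^t)$. Taylor's formula, (2) and $m_t^2\le m_t$ give, for some $Q=P^{O(1)}$,

$$|W_{t+1}-W_t|\le\gamma QZ_t,\qquad \mathbf E_t[W_{t+1}-W_t]\le\gamma\theta\Lambda(2-Z_t)+\gamma(\gamma+\eta)QZ_t.$$

We have $\theta\Lambda\ge P^{-O(1)}$, and below we use only $\eta\le P^{O(1)-C}$. For large $C$, therefore, $(\gamma+\eta)Q\le\theta\Lambda/2$ and $\gamma Q\le1/8$. It follows that

$$W_t<8N\ \Rightarrow\ W_{t+1}\le9N,\qquad\quad W_t\ge8N\ \Rightarrow\ \mathbf E_t[W_{t+1}-W_t]\le-\tfrac14\gamma\theta\Lambda Z_t. \tag{4}$$

The same argument applies with any bandwidth in $[1/P,\ell]$, because Theorem 2 allows smaller bandwidths.

*Full gradient.* Here $e_t=\xi_t=0$. Induction with (4) gives $W_t\le9N$ for all $t$.

*Minibatch.* Here $e_t=0$, and we use an exponential drift argument as in Hajek (Adv. Appl. Probab., 1982). Let $Y=q(W_{t+1}-W_t)/W_t$, so that $|Y|\le1$. If $W_t\ge8N$, then

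$$\mathbf E_t\Big(\frac{W_{t+1}}{W_t}\Big)^q\le\mathbf E_t[1+Y+Y^2]\le1-q\gamma\frac{Z_t}{W_t}\Big(\frac{\theta\Lambda}4-q\gamma Q^2\Big)\le1.$$

Let $t_*$ be the first time that is not good. By (4), $\mathbf EW_{T\wedge t_*}^q\le(T+1)(9N)^q$. Since $W_{t_*}>25N$, Markov's inequality gives $\mathbf P(t_*\le T)\le(T+1)e^{-q}$.

*PAGE.* Let $\zeta$ be the first time at which the last refresh is more than $q$ steps old. Then $\mathbf P(\zeta\le T)\le Te^{-pq}$. We show by induction that (3) holds for $t<\zeta$, with $\xi_t=0$ and $\eta=P^{O(1)-C}$.

If $t_0$ is the last refresh, then

$$e_t(x)=\frac1N\sum_{s=t_0+1}^{t}\sum_j\big[\chi_s(x,x_j^{s})-\chi_s(x,x_j^{s-1})\big],\qquad \chi_s(x,y)=k_\ell(x-y)(\nabla f_{I_s}-\nabla F)(y).$$

By induction, every earlier step has length at most $\gamma P^{O(1)}$. Each particle has thus moved at most $P^{O(1)-C}$ since $t_0$. As $\log k_\ell$ is $P^3$-Lipschitz on $K-K$, we have $k_\ell(x-y)\le2k_\ell(x-x_j^t)$ for $x\in K$ and $y$ on that part of the path of particle $j$.

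Each bracket is therefore at most $\gamma P^{O(1)}k_\ell(x-x_j^t)$. Summing gives $|e_t|\le q\gamma P^{O(1)}m_t$, as required. Now (4) holds pathwise, and every $t\le\zeta$ is good. ∎

**Example.** Let $\pi=\frac12\mathcal N(v,I)+\frac12\mathcal N(-v,I)$ and $\ell=1$, with $|v|^2/d$ above a large absolute constant. Then

$$F(x)=\tfrac12|x-v|^2-\log(1+e^{-2v\cdot x})$$

is $1$-smooth on the ball $K$ of radius $0.9|v|$ about $v$. Take $a=|v|^2/8$, $b=|v|^2/4$, $\delta=1/2$ and rule (A). If $N\le e^{|v|^2/300}$ particles start within $|v|/2$ of $v$, then full-gradient SVGD with the steps of Theorem 1 never sends one to the other mode.

## 4 Key Inequality

Negative powers of $\pi$ are classical Lyapunov functions for Langevin dynamics (Roberts and Tweedie, Bernoulli, 1996). We show that SVGD satisfies a similar drift condition, with a clock running at the local speed $m_\mu$. The difficulty is to bound the repulsion for an arbitrary arrangement of particles.

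**Theorem 2** *There are absolute constants $c_0,C_0$ with the following property. Let $\nabla F$ be $L$-Lipschitz and bounded by $M$ on a compact convex set $K$. Let $\theta,\Lambda$ be as in Section 3, and let $w$ be a positive multiple of $e^{\theta F}$. Then every probability measure $\mu$ on $K$ satisfies*

$$-\int\nabla w\cdot h_\mu\,d\mu\le\theta\int w\,m_\mu\Big(\Lambda-\frac\delta2|\nabla F|^2\Big)d\mu.$$

*The inequality persists, with the same $\theta$ and $\Lambda$, for every smaller bandwidth.*

**Proof 2** Write

$$G=\nabla F,\qquad \alpha=L\ell^2,\qquad r=x-y,\qquad \sigma=\tfrac\theta2\big(F(x)-F(y)\big),\qquad u=\sqrt w\,\mu.$$

Under (A) we use only $\theta(1+7\alpha)\le1-\delta$. This inequality and condition (B) both persist when $\ell$ decreases, which gives the last assertion. In both cases $\theta\alpha\le1/4$.

For finite measures, define the positive semidefinite form

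$$(\rho,\rho')_\ell=\iint k_\ell(x-y)\,\rho(dx)\rho'(dy),\qquad \|\rho\|_\ell^2=(\rho,\rho)_\ell.$$

The Fourier transform of $k_\ell$ is proportional to $\ell^de^{-\ell^2|\omega|^2/2}$, so

$$\|\rho\|_{\ell'}^2\le(\ell'/\ell)^d\,\|\rho\|_\ell^2\qquad(\ell'\ge\ell). \tag{5}$$

Let $Z=\int wm_\mu\,d\mu$, and let $\langle\cdot\rangle$ denote expectation under the probability measure

$$Z^{-1}w(x)k_\ell(r)\,\mu(dx)\mu(dy)=Z^{-1}e^{\sigma}k_\ell(r)\,u(dx)u(dy).$$

Put $\Gamma^2=\langle|G(x)|^2\rangle$. The AM–GM inequality and symmetry in $x,y$ give

$$\|u\|_\ell^2\le Z,\qquad \big\||G|u\big\|_\ell^2\le Z\Gamma^2. \tag{6}$$

After division by $\theta Z$, the claim reads

$$\ell^{-2}\langle G(x)\cdot r\rangle-\langle G(x)\cdot G(y)\rangle\le\Lambda-\tfrac\delta2\Gamma^2. \tag{7}$$

*The attraction.* By (5) and (6),

$$\big\langle e^{|r|^2/(4\ell^2)-\sigma}\big\rangle=Z^{-1}\|u\|_{\sqrt2\ell}^2\le2^{d/2}.$$

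Smoothness gives

$$\sigma\le\frac\theta2G(x)\cdot r+\frac{\theta L}4|r|^2\le\theta^2\ell^2|G(x)|^2+\frac{|r|^2}{8\ell^2}. \tag{8}$$

Jensen's inequality therefore yields

$$\langle|r|^2\rangle\le3d\ell^2+8\theta^2\ell^4\Gamma^2. \tag{9}$$

Consequently,

$$\langle G(x)\cdot G(y)\rangle\ge\Gamma^2-L\Gamma\langle|r|^2\rangle^{1/2}\ge\Big(1-3\theta\alpha-\frac\delta4\Big)\Gamma^2-\frac{3dL\alpha}\delta. \tag{10}$$

*The repulsion under (A).* We compare $u$ with its image under the gradient step $\phi(x)=x-\theta\ell^2G(x)$. Since $|\phi(x)-\phi(y)|\ge(1-\theta\alpha)|r|$ and $u\ge0$, inequality (5) gives

$$\|\phi_\#u\|_\ell^2\le\|u\|_{\ell/(1-\theta\alpha)}^2\le(1-\theta\alpha)^{-d}\|u\|_\ell^2.$$

Expand $k_\ell(\phi(x)-y)$ and apply Cauchy–Schwarz and (6):

$$\Big\langle\exp\Big(\theta G(x)\cdot r-\tfrac12\theta^2\ell^2|G(x)|^2-\sigma\Big)\Big\rangle=\frac{(\phi_\#u,u)_\ell}Z\le(1-\theta\alpha)^{-d/2}\le e^{d\theta\alpha}.$$

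Apply Jensen's inequality and the first bound in (8), and divide by $\theta\ell^2/2$. Using (9) and $\theta\le1$, we get

$$\ell^{-2}\langle G(x)\cdot r\rangle\le\theta\Gamma^2+\frac L{2\ell^2}\langle|r|^2\rangle+2dL\le(\theta+4\theta\alpha)\Gamma^2+4dL.$$

Subtracting (10) proves (7), because $1-\theta-7\theta\alpha\ge\delta$.

*The repulsion under (B).* Put $z=r/\ell$ and $\kappa=\ell M\le\sqrt{c_0}\,\delta d^{-3/2}$. We have

$$|\sigma|\le\kappa|z|,\qquad \Big|\sigma-\frac\theta2G(y)\cdot r\Big|\le\alpha|z|^2,\qquad |e^\sigma-1-\sigma|\le\sigma^2e^{|\sigma|}.$$

Hence

$$\ell^{-2}e^\sigma G(x)\cdot r\le\ell^{-2}G(x)\cdot r+\frac\theta2\big(G(x)\cdot z\big)\big(G(y)\cdot z\big)+e^{\kappa|z|}\Big(\kappa|z|^3|G(x)||G(y)|+L\kappa|z|^3+L\kappa^2|z|^4\Big).$$

Integrate this against $k_\ell(r)\,u(dx)u(dy)$. By symmetry, the first term on the right may be replaced by

$$\tfrac12\ell^{-2}(G(x)-G(y))\cdot r\le L|z|^2/2.$$

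For the second term, the matrix kernel $\nabla_x\nabla_y^{\top}k_\ell(x-y)=\ell^{-2}(I-zz^\top)k_\ell(r)$ is positive semidefinite. With (6), this gives

$$\iint\big(G(x)\cdot z\big)\big(G(y)\cdot z\big)k_\ell\,du\,du\le\iint G(x)\cdot G(y)\,k_\ell\,du\,du\le Z\Gamma^2.$$

For the terms involving powers of $|z|$, take $\ell'=\ell\sqrt{1+1/d}$, so that $k_\ell=k_{\ell'}e^{-|z|^2/(2d+2)}$. Since $\kappa\le d^{-1/2}$,

$$|z|^je^{\kappa|z|}k_\ell\le O(d^{j/2})\,k_{\ell'}\qquad(j\le4).$$

Also $(\ell'/\ell)^d\le\sqrt e$. Applying (5) and (6) to $u$ and $|G|u$, we obtain

$$\ell^{-2}\langle G(x)\cdot r\rangle\le\big(1-\delta+O(\kappa d^{3/2})\big)\Gamma^2+O(dL).$$

Choose $c_0$ so small that $O(\kappa d^{3/2})+6\alpha\le\delta/4$. Subtracting (10) again proves (7). ∎

## 5 Sharp Threshold

Let $f_i=\beta V_i$ and $V=\frac1n\sum_iV_i$, where $V_i\in C^2$, $d$, $n$ and $p>0$ are fixed and $\beta\to\infty$. Assume that $V\to\infty$ at infinity and that its critical points form a bounded set.

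Let $U$ be a component of $\{V<V(x_*)+B\}$ whose only critical point is $x_*$. We call $U$ a *spurious well of depth $B$* if, for every $\eta>0$, the component of $\{V<V(x_*)+B+\eta\}$ containing $U$ has a point lower than $x_*$. Then $\pi(U)\to0$, so a sampler has to leave $U$.

Fix $\nu,s>0$ and a constant $C'$ that is sufficiently large in terms of $s$. Throughout this section,

$$N=\lceil e^{\nu\beta}\rceil,\qquad \beta^{-s}\le\ell=o(\beta^{-1/2}),\qquad \gamma=\beta^{-C'}.$$

The particles start independently from a density that is bounded by $\beta^{O(1)}$ and supported in a ball of radius $o(1)$ about $x_*$.

On any fixed compact set, $L,M,\Lambda=O(\beta)$. We may therefore take $P=\beta^{s+2}$ and $q\ge\beta^3$ in Theorem 1. Its gradient condition holds for large $\beta$ on every fixed compact set without critical points.

Apply that theorem with rule (A), with $a/\beta$ above all critical values and $(b-a)/\beta$ a large constant. It shows that the particles stay in a fixed compact convex set $K$. For full gradients this holds forever. For PAGE it holds up to the time $\zeta$ of Proof 1.

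**Lemma 1** *Fix $\eta>0$. For large $\beta$, every probability measure $\mu$ on $K$ with $\|h_\mu\|_H\le e^{-(B+2\eta)\beta}$ gives mass less than $1/\beta$ to the spurious well $U$.*

**Proof 3** Write $m=m_\mu\le1$. Then

$$h_\mu(x)=\nabla m(x)+m(x)\nabla F(x)+\int k_\ell(x-y)\big(\nabla F(y)-\nabla F(x)\big)\mu(dy).$$

Under the probability measure $k_\ell(x-y)\mu(dy)/m(x)$, the mean of $1/k_\ell$ is $1/m(x)$. By Jensen's inequality, the mean of $|x-y|^2$ is at most $2\ell^2\log(1/m(x))$. Thus, on any fixed compact set,

$$|\nabla(\log m+F)|\le\frac{\|h_\mu\|_H}m+O(\beta\ell)\sqrt{\log(1/m)}.$$

The right side is $o(\beta)$ wherever $m\ge e^{-(B+2\eta)\beta}$.

Suppose $\mu(U)\ge1/\beta$. Covering $U$ by $O(\ell^{-d})$ balls of radius $\ell$ centered in $U$, we find $x\in U$ with $m(x)\ge e^{-o(\beta)}$.

Join $x$ to a fixed point $y$ with $V(y)<V(x_*)$ by a path in $\{V<V(x_*)+B+\eta\}$. Since $\overline U$ is compact, the length of the path can be bounded uniformly in $x$. As long as $m\ge e^{-(B+2\eta)\beta}$ along the path, integration and $V(x)\ge V(x_*)$ give

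$$\log m\ge-\beta\big(V-V(x_*)\big)-o(\beta)\ge-(B+\eta)\beta-o(\beta).$$

So that condition never fails. At $y$ the first inequality gives $m(y)>1$, a contradiction. ∎

Part (a) of the next lemma is the joint-entropy argument of Banerjee, Balasubramanian and Ghosal. We repeat it because confinement to $K$ allows a step size independent of $N$ and $T$.

Part (b) uses the Lyapunov function of Sun's note. We replace its entropy by the standard one-dimensional gap discretization (see Gosse and Toscani, SIAM J. Sci. Comput., 2006).

**Lemma 2** *(a) With full gradients,*

$$\frac1T\,\mathbf E\sum_{t<T}\|h_t\|_H^2\le\beta^{O(1)}\Big(\frac1T+\frac1N\Big).$$

*(b) If $d=1$, then for PAGE, including $p=1$,*

$$\frac1T\,\mathbf E\sum_{t<T\wedge\zeta}\|h_t\|_H^2\le\beta^{O(1)}\Big(\frac1T+\frac1{N^2}\Big).$$

**Proof 4** Let $Q$ denote a sufficiently large absolute power of $P$. The first two derivatives of any $g\in H$ are bounded by $P^{O(1)}\|g\|_H$. Also $\|h_t\|_H\le P^{O(1)}$.

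(a) Let $J$ be the Jacobian of $(x_j)_j\mapsto(h_\mu(x_j))_j$ on $K^N$. It is the block diagonal matrix with blocks $\nabla h_\mu(x_j)$, plus a matrix whose blocks are all bounded by $P^{O(1)}/N$. Therefore

$$\|J\|_{\rm op}\le Q,\qquad \operatorname{tr}J\le N\int\operatorname{div}h_\mu\,d\mu+Q,\qquad \|J\|_{\rm F}^2\le Q\big(N\|h_\mu\|_H^2+1\big).$$

Since $\gamma Q\le1/2$ and $K^N$ is convex, the update is injective on $K^N$. The power series of the logarithm gives

$$-\log\det(I-\gamma J)\le\gamma\operatorname{tr}J+\gamma^2\|J\|_{\rm F}^2.$$

Let $\rho_t$ be the joint density of the particles, and put

$$\mathcal F_t=\frac1N\int\rho_t\log\rho_t+\mathbf E\int F\,d\mu_t.$$

The change of variables formula, smoothness and (1) give

$$\mathcal F_{t+1}\le\mathcal F_t-\frac\gamma2\mathbf E\|h_t\|_H^2+\frac{2\gamma Q}N.$$

Sum over $t$, using $\mathcal F_0\le O(\beta)$ and $\mathcal F_T\ge\min_KF-\log\operatorname{vol}K\ge-O(\beta)$.

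(b) The feature map $y\mapsto h^{f_I}_{\delta_y}\in H$ is $P^{O(1)}$-Lipschitz on $K$. Hence, for $t<\zeta$,

$$\big\|h^{f_I}_{\mu_{t+1}}-h^{f_I}_{\mu_t}\big\|_H\le\gamma Q\|g_t\|_H. \tag{11}$$

Put $e_t=g_t-h_t$. Induction over the at most $q$ steps since the last refresh shows that $\|e_t\|_H\le1$ and $\|g_t\|_H\le Q$. The minibatch difference is unbiased, so (11) also gives

$$\mathbf E_t\|e_{t+1}\|_H^2\le(1-p)\|e_t\|_H^2+\gamma^2Q^2\|g_t\|_H^2. \tag{12}$$

Order the particles and put

$$\mathcal E_t=\int F\,d\mu_t-\frac1N\sum_{j<N}\log(x^t_{j+1}-x^t_j).$$

One step multiplies the $j$-th gap by $1-\gamma D_j$, where $D_j$ is the average of $g_t'$ over that gap. As $|\gamma D_j|\le1/2$, the order is preserved and $-\log(1-\gamma D_j)\le\gamma D_j+\gamma^2D_j^2$. Moreover,

$$\Big|\sum_{j<N}D_j-\sum_{j\le N}g_t'(x_j^t)\Big|\le|g_t'(x_N^t)|+\int_K|g_t''|\le Q\|g_t\|_H.$$

By (1) and smoothness,

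$$\mathcal E_{t+1}\le\mathcal E_t-\gamma\langle h_t,g_t\rangle_H+\frac{\gamma Q}N\|g_t\|_H+\gamma^2Q\|g_t\|_H^2.$$

We now use

$$2\langle h_t,g_t\rangle_H=\|h_t\|_H^2+\|g_t\|_H^2-\|e_t\|_H^2,\qquad \frac QN\|g_t\|_H\le\frac14\|g_t\|_H^2+\frac{Q^2}{N^2}.$$

Let $\Phi_t=\mathcal E_t+\frac\gamma{2p}\|e_t\|_H^2$. By (12) and $\gamma Q+\gamma^2Q^2/(2p)\le1/4$,

$$\mathbf E_t\Phi_{t+1}\le\Phi_t-\frac\gamma2\|h_t\|_H^2+\frac{\gamma Q^2}{N^2}\qquad(t<\zeta).$$

The smallest initial gap is below $\varepsilon$ with probability at most $N^2\beta^{O(1)}\varepsilon$, so $\mathbf E\Phi_0\le O(\beta)$. All gaps are at most $\operatorname{diam}K$, so $\Phi_{T\wedge\zeta}\ge-O(\beta)$. Summing up to $T\wedge\zeta$ proves the claim. ∎

**Theorem 3** *Under the assumptions of this section, let $U$ be a spurious well of depth $B$.*

*(i) Suppose that $\nu<B/2$, or that $\nu<B$ and $\ell=o(1/\beta)$. For large $\beta$, full-gradient SVGD never moves a particle out of $U$. With probability tending to one, neither minibatch nor PAGE updates do so within $e^{\beta^2}$ iterations. This holds for every initial configuration in the starting ball.*

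*(ii) Let $T=\lceil e^{\tau\beta}\rceil$ with $\tau>2B$. Suppose that $\nu>2B$ and full gradients are used, or that $d=1$, $\nu>B$ and full gradients or PAGE are used. Then*

$$\frac1T\sum_{t<T}\mathbf E\,\mu_t(U)\to0.$$

**Proof 5** (i) Apply Theorem 1 to the component containing $x_*$, with

$$a=\beta(V(x_*)+\eta),\qquad b=\beta(V(x_*)+B-\eta).$$

The closed band between these levels is compact and has no critical point. Rule (A) gives $\theta\to1-\delta$. If $\ell=o(1/\beta)$, rule (B) applies and gives $\theta=2(1-\delta)$. In either case the condition on $N$ holds once $\delta$ and $\eta$ are small enough.

(ii) Choose $\eta$ so that $2B+4\eta$ is smaller than $\min(\tau,\nu)$ in the first case, and smaller than $\min(\tau,2\nu)$ in the second. We have $\mathbf P(\zeta\le T)\le Te^{-p\beta^3}\to0$.

By Lemma 2 and Markov's inequality, the expected fraction of iterations with $\|h_t\|_H>e^{-(B+2\eta)\beta}$ tends to zero. Lemma 1 applies at all other iterations. ∎

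The exponent $B$ in (i) cannot be raised in any dimension. Add $\frac12(x_2^2+\dots+x_d^2)$ to a one-dimensional potential and start the particles on the first axis. They stay on it, and (ii) applies.

For random initialization in $d\ge2$, we do not determine the exponent within $[B,2B]$. We also do not claim that $B/2$ is optimal when $\ell$ is not $o(1/\beta)$.

## 6 Wide Kernels

The bound of Theorem 1 weakens as $\ell$ grows. The following example shows that it must.

Let $V$ be a smooth even function on $\mathbb R$ such that

- $V'>0$ on $(0,1)\cup(3,\infty)$ and $V'<0$ on $(1,3)$;
- $V'(y)=1/y$ for $y\ge4$;
- $\displaystyle\int_2^3\frac{|V'(y)|}y\,dy\ge\int_{(0,1)\cup(3,\infty)}\frac{V'(y)}y\,dy$.

The last condition holds whenever the descent on $(2,3)$ is steep enough, and it implies $V(3)<V(0)$. So $U=(-1,1)$ is a spurious well of depth $B=V(1)-V(0)$. By Theorem 3, a narrow kernel needs $e^{(B+o(1))\beta}$ particles to leave it.

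A wide kernel acts almost like a linear one, for which SVGD moves the particles affinely (see Liu and Wang, NeurIPS 2018). Particles that have crossed the barrier can then pull the others after them.

**Theorem 4** *Let $F=\beta V$ with $\beta$ large, $\ell=\beta^4$ and $0<\gamma\le1$. There is a configuration of $O(\beta)$ particles, all within $O(1/\beta)$ of the origin, for which full-gradient SVGD has $\mu_t(U)=0$ at some iteration $t=O(\gamma^{-1}\beta^8\log\beta)$.*

**Proof 6** Put

$$\psi(y)=yV'(y),\qquad A=\int_0^\infty|\psi'|,\qquad J=\lceil4A\beta\rceil.$$

Start $2J$ particles at $\pm R_0J/j$ for $1\le j\le J$, with $R_0=\beta^{-2}$. The configuration stays symmetric, so $h_t(0)=0$ and $\int V'd\mu_t=0$. Define

$$\lambda_t=1-\beta\int\psi\,d\mu_t,\qquad R_{t+1}=R_t(1+\gamma\lambda_t/\ell^2).$$

Note that $|\lambda_t|=O(\beta)$. While all particles lie within $O(\beta)$ of the origin, Taylor expansion of the kernel gives, on that range,

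$$h_t'(x)=\int\big(\beta k_\ell'(x-y)V'(y)+k_\ell''(x-y)\big)\mu_t(dy)=-\frac{\lambda_t}{\ell^2}+O(\beta^4\ell^{-4}).$$

One step therefore changes each quantity $\varepsilon_j^t=\log\big(|x_j^t|/(R_tJ/j)\big)$ by $O(\gamma\beta^4\ell^{-4})$.

Suppose that $R_t\le2$ and that all $|\varepsilon_j^t|\le\beta^{-2}$. The function $y\psi'(y)$ is bounded, and $v\mapsto\psi(R_t/v)$ has total variation at most $A$. Comparing the Riemann sum with its integral gives

$$\int\psi\,d\mu_t\le\int_0^1\psi(R_t/v)\,dv+\frac AJ+O(\beta^{-2})=R_t\int_{R_t}^\infty\frac{V'(y)}y\,dy+\frac AJ+O(\beta^{-2}).$$

The last integral is nonpositive by the assumptions on $V$. Hence $\lambda_t\ge1/2$.

At this rate, $R_t$ exceeds $2$ within $O(\gamma^{-1}\ell^2\log\beta)$ steps. Over that many steps the errors $\varepsilon_j^t$ accumulate to $O(\beta^{-4}\log\beta)\le\beta^{-2}$, which closes the induction. At the first time with $R_t>2$, every particle satisfies $|x_j^t|\ge2e^{-\beta^{-2}}>1$. ∎
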